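# THE SOLUTION SET OF THE OPTIMALITY EQUATION IN DENUMERABLE UNDISCOUNTED SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

This paper describes the set of solutions $(g,v)$ of the average return optimality equation in semi-Markov decision models with countable state space. Besides continuity and compactness conditions, we assume a finite set of mutually reachable states, such that the maximal expected time plus absolute reward until a visit to this set is a finite function $w$ of the starting state. We consider the solutions with $v=O(w)$, modulo additive constants, and impose no transversality condition. The values of $g$ form either a *single point* or a *closed half-line*. The least of them is the supremum of the gain rates of the stationary policies that do satisfy the transversality condition. The solution set is *connected*, and so is its section at each $g$. In unichain models these sets are contractible. In multichain models they may have a *continuum of path components*, even when $g$ is fixed at the maximal gain rate.

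## 1. Introduction

The subject of this paper is the set of pairs $(g,v)$ that satisfy

$$v_i=\max_{a\in A(i)}\Big\{r(i,a)-g\tau(i,a)+\sum_{j\in I}p_{ij}(a)v_j\Big\},\qquad i\in I. \tag{1}$$

Here $I$ is a countable set of states and $A(i)$ is the action set in state $i$. Action $a$ earns an expected reward $r(i,a)$, takes an expected time $\tau(i,a)$, and leads to state $j$ with probability $p_{ij}(a)$.

Federgruen, Schweitzer and Tijms [12] solved (1) without assuming that the stationary policies are unichain. They required instead a recurrency condition with respect to a finite communicating set $K$, and obtained a solution from Tychonoff's fixed point theorem. To identify $g$ as the maximal gain rate they added a transversality condition, their Assumption 5. Under a stronger one, Assumption 5′, they showed that the solution set is bounded. Their existence theorem uses neither condition. We ask what the solution set looks like when both are dropped. The following example shows that it can be large.

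EXAMPLE 1. Let $I=\{0,1,\dots\}$ and $K=\{0\}$, and let all rewards be zero. In state $n$, one action takes one unit of time and leads to $n+1$ or to $0$ with equal probabilities. A second action takes $2^n$ units and leads to $0$. The maximal expected time from $n$ to $K$ lies between $2^n$ and $2^n+2$, and the existence conditions of [12] hold. For *every* $g\ge0$, equation (1) is solved by $v_n=2g(2^n-1)$, which has the growth allowed in [12].

Let $w$ be the function described in the abstract, and let $N$ be the number of transitions until the next visit to $K$. We call a stationary policy *tame* if $E\{w(X_n);N>n\}\to0$ from every starting state, where $X_n$ is the state at the $n$th decision epoch. Under Assumptions A–C of §2, and for solutions with $v=O(w)$ modulo constants, we prove the following.

(i) Tame policies exist, and the supremum $\gamma$ of their gain rates is the least $g$ for which (1) is solvable. The set of all such $g$ is $\{\gamma\}$ or $[\gamma,\infty)$, with an exact criterion for each case. The solution set is bounded if and only if every stationary policy is tame.

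(ii) The solution set, and each of its nonempty sections at fixed $g$, is connected and can be contracted within each of its neighborhoods. In unichain models these sets are contractible. The section at $\gamma$ is path connected in every model.

(iii) There is a multichain model with bounded rewards, at most three actions per state and an optimal stationary policy, in which the solutions belonging to the maximal gain rate form a compact connected set with a continuum of path components. Its maximal gain rate exceeds $\gamma$.

When $r/\tau$ is bounded, $w$ is equivalent to the bounding function of [12]. In that case (i) shows that Assumption 5 of [12] is necessary and sufficient for the boundedness obtained there from Assumption 5′. By (ii), the behavior in (iii) requires the multichain policies that [12] set out to admit.

For *finite* state and action spaces, Schweitzer and Federgruen [19] showed that the solution set is homeomorphic to a convex polyhedron. Akian and Gaubert [1] obtained a convex model for finite $I$ and arbitrary action sets. Connectedness of the solution set is also part of the analysis of Q-learning by Wan, Yu and Sutton [20]. The finite theory, like the retraction theorem of Bruck [9], concerns nonexpansive operators. The operator in (1) is in general not nonexpansive in the norm weighted by $w$, and (iii) shows that no convex model exists in general. For infinite $I$, Akian, Gaubert and Walsh [2] represented the solutions in *deterministic* problems. The work on denumerable stochastic models known to us concentrates on conditions that exclude or single out solutions; see Hordijk [15], Federgruen, Hordijk and Tijms [11], Cavazos-Cadena and Hernández-Lerma [10], and Bhulai and Spieksma [7].

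Result (i) has two relatives. Half-lines of ergodic constants occur for viscous Hamilton–Jacobi equations in $\mathbb R^d$ when no growth restriction is imposed (Ichihara [16], Barles and Meireles [4]). For shortest path problems with nonnegative costs, Bertsekas [6] identified an extreme solution of Bellman's equation as the optimal value over a restricted class of policies.

Our method treats the behavior of $v$ at infinity as a parameter. Once this parameter is fixed, (1) reduces to a finite system on $K$, whose gain rate is a convex function of the parameter. This reduction is carried out in §2. Result (i) is proved in §3. Results (ii) and (iii) are given in §4, and the model for (iii) is constructed in the Appendix.

## 2. Preliminaries and notation

Let $a_n$ be the action at the $n$th decision epoch, and let $F=\prod_iA(i)$ be the set of pure stationary policies. For a given set $K$, put $N=\inf\{n\ge1\mid X_n\in K\}$.

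ASSUMPTION A. *Each $A(i)$ is a compact metric space on which $r(i,\cdot)$ is upper semicontinuous and $\tau(i,\cdot)$, $p_{ij}(\cdot)$ are continuous. Moreover $\tau\ge\epsilon$ for some $\epsilon>0$.*

ASSUMPTION B. *There is a finite nonempty set $K$, any state of which reaches any other under some $f\in F$, such that*

$$w(i)\overset{\rm def}{=}\sup_\pi E_\pi\Big\{\sum_{k=0}^{N-1}\big(\tau(X_k,a_k)+|r(X_k,a_k)|\big)\,\Big|\,X_0=i\Big\}<\infty,\qquad i\in I, \tag{2}$$

*where $\pi$ ranges over all policies.*

ASSUMPTION C. *For each $i$, $\sum_jp_{ij}(a)w(j)$ is continuous on $A(i)$.*

These assumptions are in force throughout. By positive dynamic programming, the supremum in (2) may be restricted to $F$ (cf. [11, Lemma 2]), and $w$ is the least nonnegative solution of

$$\tau(i,a)+|r(i,a)|+\sum_{j\notin K}p_{ij}(a)w(j)\le w(i),\qquad i\in I,\ a\in A(i). \tag{3}$$

In particular $E_\pi\{N\mid X_0=i\}\le w(i)/\epsilon$. Let $V$ be the Banach space of vectors with $\|v\|=\sup_i|v_i|/w(i)<\infty$. It contains the constants. Fix $i^*\in K$ and define

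$$\Sigma=\{(g,v)\in\mathbb R\times V\mid (1)\text{ holds and }v_{i^*}=0\},$$
$$\Sigma_g=\Sigma\cap(\{g\}\times V),\qquad \Gamma=\{g\mid\Sigma_g\ne\emptyset\}.$$

Topological terms refer to the norm of $\mathbb R\times V$ unless stated otherwise.

(Assumptions A and B are Assumptions 1 and 2 of [12], with the choice $K=K^*$ that is shown there to be always possible. We do not need the rewards to be bounded above. The function $w$ is equivalent to $u^*+y^*$, which majorizes the bounding function $\mu^*$ in [12, (19)] up to a factor. If $r/\tau$ is bounded, then $w$ and $\mu^*$ are both equivalent to $u^*$, so that $V$ is the space $V^*$ of [12] and Assumption C is Assumption 4 of [12]. Otherwise $V$ may be larger than $V^*$, and our results concern $V$. Assumption C is automatic for finite action sets.)

For $f\in F$, let $P(f)$ be the transition matrix, and let $\hat P(f)$ be this matrix with the columns in $K$ replaced by zeros. For starting state $i$, let $R_i(f)$ and $T_i(f)$ be the expected reward and time up to epoch $N$, and let $\Pi_{ij}(f)=\mathrm{Prob}\{X_N=j\}$ for $j\in K$. The largest gain rate of $f$ on its recurrent classes is

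$$G(f)=\max_\nu\ \sum_{i\in K}\nu_iR_i(f)\Big/\sum_{i\in K}\nu_iT_i(f),$$

where $\nu$ ranges over the stationary distributions of $(\Pi_{ij}(f))_{i,j\in K}$. Since $\hat P(f)w\le w$, the pointwise limit

$$b(f)=\lim_{n\to\infty}\hat P^n(f)w\ge0$$

exists, and $f$ is *tame* when $b(f)=0$. We put

$$\gamma=\sup\{G(f)\mid f\text{ is tame}\}. \tag{4}$$

We write $v_K$ for the restriction of $v$ to $K$, $|x|_\infty$ for the maximum norm on $\mathbb R^K$, and $W=\max_{i\in K}w(i)$. Inequalities and absolute values of vectors are componentwise, and a scalar added to a vector is added to each component.

Call $(i,j)\in K\times K$ an *arc* if $\Pi_{ij}(f)>0$ for some $f$. By Assumption B the resulting graph is strongly connected. Fix $q\in(0,1)$ such that every arc has an $f$ with $\Pi_{ij}(f)>2q$, and let $\kappa=\sum_{k=1}^{|K|}q^{-k}$.

We use the following theorem of Ornstein [17]. *In a total reward problem with countably many states, nonnegative rewards and a finite value function, there is for each $\eta>0$ a pure stationary policy that earns at least $1-\eta$ times the value in every state.* Part (b) below is the usual estimate for communicating systems (cf. Bather [5]).

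LEMMA 1. (a) *For $u\in V$, $\sum_jp_{ij}(a)u_j$ is continuous on $A(i)$. If a bounded sequence $u^n$ in $V$ converges pointwise to $u$, then $\sum_jp_{ij}(a)u^n_j\to\sum_jp_{ij}(a)u_j$ uniformly on $A(i)$.*

(b) *Let $x\in\mathbb R^K$, $x_{i^*}=0$, $m=\min_ix_i$ and $c\ge0$. If $x_i-m\ge q(x_j-m)-c$ for every arc $(i,j)$, then $|x|_\infty\le\kappa c$.*

(c) *A tame policy exists. A policy that differs from a tame policy in finitely many states is tame.*

(d) *Let $(g,v)\in\Sigma$ and let $b(f)=0$ on $K$. Then $G(f)\le g$, with equality if $f$ attains the maximum in (1) in every state.*

PROOF. (a) By Dini's theorem the series $\sum_jp_{ij}(a)w(j)$ converges uniformly on $A(i)$. Both assertions follow. In particular the maximum in (1) is attained for $v\in V$.

(b) Along an arc, $x_j-m\le(x_i-m+c)/q$. Every state of $K$ is at most $|K|-1$ arcs away from a state where $x_i=m$. Hence $\max_ix_i-m\le\kappa c$.

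(c) Apply Ornstein's theorem to (2). It gives $f_0\in F$ whose return $w_0$ satisfies $w\le2w_0$. Since $\hat P^n(f_0)w_0$ is the tail of the convergent series defining $w_0$, the policy $f_0$ is tame.

Now let $f$ agree with a tame policy $f_0$ outside a finite set $J$. Decompose according to the last epoch $k<n$, if any, with $X_k\in J$. This gives

$$[\hat P^n(f)w]_i\le[\hat P^n(f_0)w]_i+\sum_{k<n}\sum_{j\in J}\hat P^k(f)_{ij}\,[\hat P(f)\hat P^{n-k-1}(f_0)w]_j .$$

The last bracket is at most $\max_Jw$, and for fixed $k,j$ it tends to zero by dominated convergence. Also $\sum_k\sum_j\hat P^k(f)_{ij}=E_f\{N\mid X_0=i\}<\infty$. A second application of dominated convergence gives $b(f)=0$.

(d) Iterating (1) up to epoch $N$ gives, at every $i$ with $b_i(f)=0$,

$$v_i\ge R_i(f)-gT_i(f)+[\Pi(f)v_K]_i, \tag{5}$$

with equality for a maximizing $f$. Average (5) over $i\in K$ with respect to each stationary distribution $\nu$. ∎

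We next separate the values on $K$ from the behavior at infinity. For $g\in\mathbb R$ and $x\in\mathbb R^K$ define an operator on $V$ by

$$(L_{g,x}u)_i=\max_{a\in A(i)}\Big\{r(i,a)-g\tau(i,a)+\sum_{j\in K}p_{ij}(a)x_j+\sum_{j\notin K}p_{ij}(a)u_j\Big\},\qquad i\in I.$$

Equation (1) then reads $v=L_{g,v_K}v$. For $\varphi\in V$ put, with pointwise limits,

$$H(g,x,\varphi)=\lim_{k\to\infty}L_{g,x}^k\Big(\limsup_{n\to\infty}L^n_{g,x}\varphi\Big),\qquad \Phi(g,x,\varphi)=H(g,x,\varphi)_K. \tag{6}$$

This two-stage limit is a known way to produce fixed points of monotone maps (cf. Gaubert and Gunawardena [14]). We need to know how it depends on its arguments.

LEMMA 2. *The vector $H=H(g,x,\varphi)$ is well defined and has the following properties.*

(a) *$L_{g,x}H=H$ and $|H|\le(1+|g|+\|\varphi\|)w+|x|_\infty$. If $L_{g,x}\varphi=\varphi$, then $H=\varphi$.*

(b) *$|H(g,x,\varphi)-H(g',x',\varphi')|\le(|g-g'|+\|\varphi-\varphi'\|)w+|x-x'|_\infty$.*

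(c) *Each component of $H$ is jointly convex in $(g,x,\varphi)$ and nondecreasing in $x$ and $\varphi$. For $\delta\ge0$, $H(g+\delta,x,\varphi)\le H(g,x,\varphi)-\epsilon\delta$.*

(d) *$H(g,x+c,\varphi)=H(g,x,\varphi)+c$ for every scalar $c$.*

(e) *For every $f\in F$, $H\ge-(1+|g|)w+\Pi(f)x+\limsup_n\hat P^n(f)\varphi$.*

PROOF. Write $L=L_{g,x}$. This operator is monotone. By Lemma 1(a) it preserves pointwise limits of bounded sequences in $V$.

(a) Let $c=1+|g|+\|\varphi\|$. By (3), $|u|\le cw+|x|_\infty$ implies $|Lu|\le cw+|x|_\infty$. So all vectors in (6) obey this bound. The vectors $u^k=\sup_{n\ge k}L^n\varphi$ decrease to $\bar u=\limsup_nL^n\varphi$, and $Lu^k\ge u^{k+1}$. Hence $L\bar u\ge\bar u$, and $L^k\bar u$ increases to a fixed point of $L$. The last assertion is immediate.

(b) Let $c=|g-g'|+\|\varphi-\varphi'\|$. By (3), the bound $|u-u'|\le cw+|x-x'|_\infty$ is inherited by the pair $L_{g,x}u$, $L_{g',x'}u'$. It is also preserved by both limits in (6).

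(c) Each $(L_{g,x}u)_i$ is jointly convex in $(g,x,u)$, nondecreasing in $(x,u)$ and nonincreasing in $g$. These properties pass to the iterates and to the limits in (6). Consequently

$$H(g+\delta,x,\varphi)=L_{g+\delta,x}H(g+\delta,x,\varphi)\le L_{g+\delta,x}H(g,x,\varphi)\le H(g,x,\varphi)-\epsilon\delta.$$

(d) We have $L_{g,x+c}(u+c)=Lu+c$, so $L^n_{g,x+c}\varphi=L^n(\varphi-c)+c$. Moreover

$$|L^n(\varphi-c)-L^n\varphi|_i\le|c|\sup_\pi\mathrm{Prob}_\pi\{N>n\mid X_0=i\}\le\frac{|c|\,w(i)}{n\epsilon}.$$

Thus the inner limit in (6) increases by $c$, and so does the outer one.

(e) Using $f$ for $n$ steps gives $H\ge\bar u\ge R(f)-gT(f)+\Pi(f)x+\limsup_n\hat P^n(f)\varphi$. Now use $|R(f)|+T(f)\le w$. ∎

For $\varphi\in V$ and $\frac12\le\alpha\le1$, put $y=\varphi_K-\varphi_{i^*}$ and consider the following finite system in the unknowns $(g,x)$:

$$x=\alpha\,\Phi(g,x,\varphi)+(1-\alpha)y,\qquad x_{i^*}=0. \tag{7}$$

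LEMMA 3. (a) *With $\varphi^-=\max(-\varphi,0)$, every solution of (7) satisfies*

$$\epsilon|g|\le(1+\|\varphi\|)W+2|y|_\infty, \tag{8}$$
$$|x|_\infty\le\kappa\big[(1+|g|+\|\varphi^-\|)W+(1-\alpha)|y|_\infty\big]. \tag{9}$$

(b) *For $\alpha<1$, (7) has a unique solution, which is continuous in $(\alpha,\varphi)$. If $\alpha_n\to1$ and $\varphi^n\to\varphi$, any corresponding solutions have a subsequence that converges to a solution for $(1,\varphi)$. In particular (7) is solvable for $\alpha=1$.*

(c) *For $\alpha=1$, all solutions of (7) have the same $g$, denoted by $\lambda(\varphi)$, and each of them yields a point $(g,H(g,x,\varphi))\in\Sigma$. The function $\lambda:V\to\mathbb R$ is convex and nondecreasing.*

(d) *If $(g,v)\in\Sigma$, then $H(g,v_K,v)=v$, and $(g,v_K)$ solves (7) for $\varphi=v$ and every $\alpha$. Hence $\lambda(v)=g$, and $\Gamma=\lambda(V)$.*

PROOF. (a) Let $d=x-y$. Then $d_{i^*}=0$ and $\Phi(g,x,\varphi)-x=\alpha^{-1}(1-\alpha)d$. If $i$ maximizes $d$, then $d_i\ge0$, and Lemma 2(c),(d) give

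$$\Phi_i(g,y,\varphi)\ge\Phi_i(g,x,\varphi)-d_i\ge x_i-d_i=y_i.$$

For $g\ge0$ it follows that $\epsilon g\le\Phi_i(0,y,\varphi)-y_i$. For $g<0$, a minimizer $j$ of $d$ gives in the same way $\epsilon|g|\le y_j-\Phi_j(0,y,\varphi)$. Now (8) follows from Lemma 2(a).

Let $m=\min_ix_i\le0$ and $c=(1+|g|+\|\varphi^-\|)W$. For an arc $(i,j)$, Lemma 2(e) gives $\Phi_i(g,x,\varphi)\ge-c+m+2q(x_j-m)$. Since $\alpha\ge\frac12$ and $\alpha m\ge m$, (7) implies

$$x_i-m\ge q(x_j-m)-c-(1-\alpha)|y|_\infty .$$

Lemma 1(b) now gives (9).

(b) For fixed $g$ and $\alpha<1$, the right side of the first equation in (7) is a monotone contraction in $x$. Its fixed point $x(g)$ is continuous in $g$. For $\delta>0$, the contraction belonging to $g+\delta$ maps $x(g)$ to a vector not exceeding $x(g)-\alpha\epsilon\delta$, and its further iterates decrease. Hence $x(g+\delta)\le x(g)-\alpha\epsilon\delta$, so exactly one $g$ has $x_{i^*}(g)=0$.

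By (a), the solutions remain bounded when $\varphi$ does. By Lemma 2(b), limits of solutions are solutions. This proves the remaining assertions.

(c) We first show that

$$\Phi(g,x,\varphi)\ge x\ \text{ and }\ \Phi(g',x',\varphi)\le x'\quad\text{imply}\quad g\le g'. \tag{10}$$

Let $i$ maximize $x-x'$. If $g>g'$, then

$$x_i\le\Phi_i(g,x',\varphi)+x_i-x_i'<\Phi_i(g',x',\varphi)+x_i-x_i'\le x_i,$$

which is impossible. So (10) holds and $\lambda$ is well defined. For a solution with $\alpha=1$, the vector $v=H(g,x,\varphi)$ has $v_K=x$ and $L_{g,x}v=v$. Hence $(g,v)\in\Sigma$.

By (10) and Lemma 2(c), $\lambda(\varphi)\le g$ if and only if $\Phi(g,x,\varphi)\le x$ for some $x\in\mathbb R^K$. The convexity and monotonicity of $\lambda$ therefore follow from those of $\Phi$.

(d) This follows from Lemma 2(a) and part (c). ∎

## 3. The set of gain rates

THEOREM 1. *Let Assumptions A–C hold, and let $\gamma$ be given by (4).*

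(a) *If $b(f)=0$ on $K$ for every $f\in F$, then $\Gamma=\{\gamma\}$. Otherwise $\Gamma=[\gamma,\infty)$.*

(b) *If every $f\in F$ is tame, then $\Sigma$ is compact. Otherwise $\Sigma$ is unbounded.*

PROOF. (I) *We show that $\gamma=\min\Gamma$.* By Lemma 1(d), every $g\in\Gamma$ satisfies $g\ge\gamma$.

Fix a tame policy $f_0$ and finite sets $I_n\uparrow I$ containing $K$. Define the $n$th model by allowing only the action $f_0(i)$ in the states $i\notin I_n$. All its stationary policies are tame, by Lemma 1(c).

Suppose $\Pi_{ij}(f)>2q$. For large $n$, the event $\{X_N=j;\ X_0,\dots,X_{N-1}\in I_n\}$ has probability greater than $2q$ under $f$, starting from $i$. This probability does not depend on the actions outside $I_n$. So for large $n$ the $n$th model has the same arcs, with the same $q$. It also satisfies (3) and Assumptions A and C with the original $w$. Only these properties were used in Lemma 1(a),(b),(d) and in Lemmas 2 and 3.

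Apply Lemma 3 to the $n$th model with $\varphi=0$ and $\alpha=1$. We obtain solutions $(g_n,v^n)$ of its optimality equation. By (8), (9) and Lemma 2(a), they are bounded in $\mathbb R\times V$. A maximizing policy $f_n$ of the $n$th model is tame, so $g_n=G(f_n)\le\gamma$.

Pass to a subsequence that converges pointwise to some $(g,v)$. For each $i$, the pair $(g_n,v^n)$ satisfies the $i$th equation of (1) once $i\in I_n$. By Lemma 1(a), $(g,v)\in\Sigma$. As $g\le\gamma$, we conclude that $\gamma=\min\Gamma$.

(II) *The cases in which $b$ vanishes.* If $b(f)=0$ on $K$ for all $f$, Lemma 1(d) shows that every $g\in\Gamma$ equals $\max_fG(f)$. Thus $\Gamma=\{\gamma\}$.

If every $f$ is tame, (5) shows that each $(\gamma,v)\in\Sigma$ satisfies

$$v=\max_{f\in F}\{R(f)-\gamma T(f)+\Pi(f)v_K\}.$$

Lemma 1(b) then gives $|v_K|_\infty\le\kappa(1+|\gamma|)W$. The right side of the display is a Lipschitz function of $v_K$ with values in $V$. So $\Sigma$ lies in a compact set, and it is closed by Lemma 1(a).

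(III) *The cases in which $b$ does not vanish.* Let $b_i(f)>0$ for some $f$ and $i$. For $t>0$, take a solution $(g_t,x^t)$ of (7) with $\alpha=1$ and $\varphi=tw$, and put $v^t=H(g_t,x^t,tw)$. Then $(g_t,v^t)\in\Sigma$. Because $\varphi^-=0$, (9) gives

$$|x^t|_\infty\le\kappa W(1+|g_t|).$$

Lemma 2(e) now yields

$$t\,b_i(f)\le v^t_i+(1+|g_t|)\big(w(i)+\kappa W\big). \tag{11}$$

Letting $t\to\infty$ shows that $\Sigma$ is unbounded.

If $i\in K$, then $v^t_i=x^t_i\le\kappa W(1+|g_t|)$, and (11) forces $|g_t|\to\infty$. Since $g_t\ge\gamma$, the set $\Gamma$ is unbounded above. Finally, $\Gamma=\lambda(V)$ is an interval, because a finite convex function is continuous on every line. Hence $\Gamma=[\gamma,\infty)$. ∎

## 4. The shape of the solution set

Lemma 3 assigns to each $\varphi\in V$ a nonempty subset of $\Sigma$. In a multichain model this assignment need not admit a continuous selection. We therefore use the uniquely solvable systems with $\alpha<1$. Approximation by uniquely solvable equations is the idea behind Aronszajn's theorem [3] on the solution sets of differential equations; see also Browder and Gupta [8].

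THEOREM 2 (MAIN THEOREM). *Let Assumptions A–C hold. Let $Z=\Sigma$, or $Z=\Sigma_g$ for some $g\in\Gamma$.*

(a) *For every open set $U\supseteq Z$ in $\mathbb R\times V$ there is a continuous map $\rho:\mathbb R\times V\to U$ that fixes each point of $Z$. In particular $Z$ is connected, and it can be contracted to a point within $U$.*

(b) *If every $P(f)$, $f\in F$, has a single recurrent class, then $Z$ is a retract of $\mathbb R\times V$, and hence is contractible.*

(c) *$\Sigma_\gamma$ is path connected, whether or not the model is unichain.*

PROOF. Put $\Lambda=V$ if $Z=\Sigma$, and $\Lambda=\{\varphi\mid\lambda(\varphi)=g\}$ if $Z=\Sigma_g$. We first construct a continuous retraction $\theta:V\to\Lambda$. In the first case we take the identity.

In the second case fix $\varphi\in V$. The function $t\mapsto\lambda(\varphi+tw)$ is convex and nondecreasing. Any given vector in $V$ lies above $\varphi+tw$ for all sufficiently negative $t$, and below it for all large $t$. Comparison with solutions in $\Sigma_\gamma$ and $\Sigma_g$ shows that the function equals $\gamma$ for sufficiently negative $t$, and is at least $g$ for large $t$. By convexity it is strictly increasing where it exceeds $\gamma$. We may therefore define

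$$t(\varphi)=\begin{cases}\max\{t\mid\lambda(\varphi+tw)\le g\},&g>\gamma,\\ \max\{t\le0\mid\lambda(\varphi+tw)\le g\},&g=\gamma.\end{cases}$$

Then $\theta\varphi=\varphi+t(\varphi)w$ lies in $\Lambda$, and $t(\varphi)=0$ on $\Lambda$. If $\delta=\|\varphi-\varphi'\|$, then $\varphi'+(t(\varphi)-\delta)w\le\theta\varphi$, so $t(\varphi')\ge t(\varphi)-\delta$. By symmetry $t(\cdot)$ is Lipschitz, and $\theta$ is continuous.

(a) For $\alpha<1$, let $(h,x)$ be the solution of (7) and put

$$J(\alpha,\varphi)=(h,H(h,x,\varphi)).$$

Lemmas 2 and 3 give three properties of $J$:

(I) $J$ is continuous.

(II) $J(\alpha,v)=(h,v)$ for every $(h,v)\in\Sigma$ and every $\alpha$.

(III) If $\alpha_n\to1$ and $\varphi^n\to\varphi\in\Lambda$, then a subsequence of $J(\alpha_n,\varphi^n)$ converges to a point of $Z$.

By (III), each $\varphi\in\Lambda$ has an open neighborhood $O_\varphi$ in $\Lambda$ and a number $\alpha_\varphi\in[\frac12,1)$ such that $J$ maps $[\alpha_\varphi,1)\times O_\varphi$ into $U$. On the metric space $\Lambda$, choose a locally finite partition of unity $\{\chi_k\}$ with $\chi_k$ supported in some $O_{\varphi_k}$. Put

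$$\alpha(\varphi)=\sum_k\chi_k(\varphi)\,\alpha_{\varphi_k}<1.$$

This function is continuous. For each $\varphi$ there is a $k$ with $\chi_k(\varphi)>0$ and $\alpha_{\varphi_k}\le\alpha(\varphi)$, so $J(\alpha(\varphi),\varphi)\in U$. The map

$$\rho(h,\varphi)=J(\alpha(\theta\varphi),\theta\varphi)$$

is thus continuous with values in $U$. It fixes $Z$ by (II) and Lemma 3(d).

The homotopy $(z,s)\mapsto\rho(sz)$, $0\le s\le1$, contracts $Z$ within $U$. If $Z$ were disconnected, it could be covered by two disjoint open sets, each meeting $Z$. With $U$ their union, the range of $\rho$ would be a connected subset of $U$ meeting both. This is impossible.

(b) We show that (7) has a unique solution for $\alpha=1$. Two solutions $(h,x)$ and $(h,x')$ give points $(h,v),(h,v')\in\Sigma$. By Lemma 2(b), $d=v-v'$ is bounded in the supremum norm.

Let $f$ and $f'$ be maximizing policies for $v$ and $v'$. Then $P(f')d\le d\le P(f)d$. Iterating up to epoch $N$ gives $\Pi(f')d_K\le d\le\Pi(f)d_K$. So $d$ attains its maximum and its minimum. The set of its maximizers is closed under $P(f)$, and the set of its minimizers is closed under $P(f')$.

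If $d$ were not constant, these sets would be disjoint. The policy that uses $f$ on the first set and $f'$ elsewhere would have two disjoint closed sets. Each contains a recurrent class, because the finite set $K$ is visited infinitely often. This contradicts the hypothesis. Hence $d$ is constant, and $d_{i^*}=0$ gives $x=x'$.

By Lemma 3(b) the unique solution is continuous in $\varphi$. So $J(1,\varphi)$ is defined and continuous, and $(h,\varphi)\mapsto J(1,\theta\varphi)$ is a retraction onto $Z$.

(c) Let $(\gamma,v^0),(\gamma,v^1)\in\Sigma$. For $0\le s\le1$ put

$$\varphi^s=(1-s)v^0+sv^1,\qquad y^s=\varphi^s_K,\qquad S_s=\Phi(\gamma,\cdot\,,\varphi^s).$$

Each fixed point $x$ of $S_s$ gives the point $(\gamma,H(\gamma,x,\varphi^s)-x_{i^*})$ of $\Sigma_\gamma$, which depends continuously on $(s,x)$. It therefore suffices to join $(0,y^0)$ to $(1,y^1)$ by a path in $\{(s,x)\mid S_sx=x\}$.

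Since $\lambda$ is convex and $\gamma$ is its minimum, $\lambda(\varphi^s)=\gamma$. So $S_s$ has a fixed point $z^s$, which by (9) can be taken bounded uniformly in $s$. The map $S_s$ is monotone and nonexpansive. For $y$ in the convex set $C_s=\{y\mid S_sy\le y\}$, the iterates $S_s^ny$ decrease and stay within distance $|y-z^s|_\infty$ of $z^s$. They converge to a fixed point $S_s^\infty y$, and $S_s^\infty$ is nonexpansive on $C_s$.

The joint convexity of $\Phi$ gives $y^s\in C_s$. By Lemma 2(c) and induction, the components of $S_s^ny^s$ are convex in $s$. Hence $\xi(s)=S_s^\infty y^s$ has bounded convex components. It is continuous on $(0,1)$, and it has limits $\xi(0+)$ and $\xi(1-)$, which are fixed points of $S_0$ and $S_1$.

Finally, $S_0^\infty$ maps the segment from $y^0$ to $\xi(0+)$ onto a path of fixed points of $S_0$ with the same endpoints. In the same way $\xi(1-)$ is joined to $y^1$. These three paths together form the required path. ∎

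Our last theorem shows that the conclusion of (b) fails for multichain models, and that (c) does not extend to the other sections. For disjoint open sets $O_+,O_-\subseteq(0,1)$, not both empty, and an interval $D$, define

$$Y(D)=\{(t,s)\in D\times[-1,1]\mid s=1\text{ if }t\in O_+,\ \ s=-1\text{ if }t\in O_-\}.$$

THEOREM 3. *For any such $O_+,O_-$ there is a model satisfying Assumptions A–C, with $\tau\equiv1$, $|r|\le1$, $|K|=2$ and at most three actions per state, that has the following properties.*

(a) *Some stationary policy is average optimal in the strong sense: its average return converges to a constant $g^*$ that bounds the upper limit of the average return of every policy. Moreover $g^*>\gamma$.*

(b) *$\Sigma_{g^*}$ is homeomorphic to $Y([-1,2])$.*

(c) *If $O_+$ and $O_-$ are the unions of the intervals removed at the odd and at the even stages of the construction of the Cantor set, then $\Sigma_{g^*}$ and $\Sigma$ each have a continuum of path components.*

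*Parts* (b) *and* (c) *hold both in the norm topology and in the topology of pointwise convergence.*

The proof is in the Appendix. Since the rewards are bounded and the action sets are finite, these models satisfy Assumptions 1–4 of [12], and $V$ is the space used there.

## Appendix

In this appendix we prove Theorem 3. The ladders below are copies of Example 1. For related constructions see Fisher and Ross [13] and Bertsekas [6, Example 1]. Here the ladders are coupled so that two recurrent classes must share the same behavior at infinity. Throughout, $\sigma\in\{+,-\}$.

*Step 1. Two distributions.* Give the component intervals of $O_+\cup O_-$ positive weights with sum one. We define discrete probability distributions $\beta_+,\beta_-$ on $[0,1]$ as follows. A component $(l,u)$ of $O_\sigma$ with weight $\omega$ contributes mass $\omega/2$ at each of $l$ and $u$ to $\beta_\sigma$, and mass $\omega$ at $(l+u)/2$ to $\beta_{-\sigma}$. The two distributions have the same mean $\bar c\in(0,1)$. Put

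$$\Psi_\sigma(t)=\sum_c\beta_\sigma(c)\max(c,t),\qquad \Psi=\max(\Psi_+,\Psi_-).$$

The contribution of this component to $\Psi_\sigma(t)-\Psi_{-\sigma}(t)$ is $\frac\omega2\min(t-l,u-t)$ for $t\in(l,u)$, and zero elsewhere. Hence

$$\Psi_\sigma(t)>\Psi_{-\sigma}(t)\iff t\in O_\sigma. \tag{A1}$$

The function $\Psi$ is continuous and nondecreasing. It equals $\bar c$ for $t\le0$, and it equals $t$ for $t\ge1$.

*Step 2. The model.* We first give a semi-Markov version. Its states are the two points of $K=\{+,-\}$, the pairs $(\sigma,c)$ with $\beta_\sigma(c)>0$, and the ladder states $(\sigma,k,n)$ with $k\in\{1,2\}$ and $n\ge0$.

| state | action | $r$ | $\tau$ | next state |
|---|---|---|---|---|
| $\sigma$ | go | $0$ | $1$ | $(\sigma,2,0)$ with probability $\frac12$; $(\sigma,c)$ with probability $\frac12\beta_\sigma(c)$ |
| | cross | $-1$ | $1$ | as for "go" in state $-\sigma$ |
| $(\sigma,c)$ | accept | $c$ | $3$ | $\sigma$ |
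| | decline | $0$ | $1$ | $(\sigma,1,0)$ |
| $(\sigma,k,n)$ | go | $0$ | $1$ | $(\sigma,k,n+1)$ or $\sigma$, each with probability $\frac12$ |
| | cross | $-1$ | $1$ | as for "go" in state $(-\sigma,k,n)$ |
| | quit | $-2^n$ | $2+2^n$ | $\sigma$ |

The function with values $9$, $7$ and $4+2^{n+1}$ on the three types of states satisfies (3), so it bounds $w$. The action "quit" shows that $w(\sigma,k,n)\ge2^{n+1}$. The two states of $K$ reach each other by crossing. Thus Assumptions A–C hold.

Schweitzer's data transformation [18] replaces $r$, $\tau$ and $p_{ij}$ by $r/\tau$, $1$ and $\delta_{ij}+(p_{ij}-\delta_{ij})/\tau$, where $\delta_{ij}$ is the Kronecker delta. For each action, it divides the difference between the two sides of (1) by $\tau(i,a)$. It does the same in (3), because $\tau=1$ on $K$. So it changes neither $w$ nor $\Sigma$, and it preserves reachability. The transformed model is the model of Theorem 3, and we may compute $\Sigma$ from the table.

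*Step 3. The solutions.* Let $(g,v)$ solve (1). Put $s=v_+-v_-$ and $d_\sigma=1+v_\sigma-v_{-\sigma}$. If $B_\sigma$ is the value of "go" in state $\sigma$, then $v_\sigma=\max(B_\sigma,B_{-\sigma}-1)$. Hence $|s|\le1$, that is, $0\le d_\sigma\le2$.

Fix $k$ and write $v(\sigma,k,n)=v_\sigma-2g+2^nz^\sigma_n$. The equations in the ladder states become

$$z_n^\sigma=\max\{z^\sigma_{n+1},\ z^{-\sigma}_{n+1}-2^{-n}d_\sigma,\ -1-g\}. \tag{A2}$$

All $z_n^\sigma$ are at least $-1-g$, and $d_\sigma\ge0$. So (A2) shows that $\max_\sigma z_n^\sigma$ does not depend on $n$. Call it $t_k$. For $m\ge n$, (A2) also gives $z_n^\sigma\ge z_m^\sigma\ge t_k-2^{1-m}$. Thus $z^\sigma_n=t_k$ for all $\sigma$ and $n$. Conversely, if $|s|\le1$, every constant $t_k\ge-1-g$ solves (A2). The equations outside $K$ are therefore equivalent to

$$v(\sigma,k,n)=v_\sigma-2g+2^nt_k,\qquad v(\sigma,c)=v_\sigma-3g+\max(c,t_1),\qquad t_1,t_2\ge-1-g. \tag{A3}$$

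Substitution gives $B_\sigma=v_\sigma+e_\sigma$, where $e_\sigma=\frac12(t_2+\Psi_\sigma(t_1)-7g)$. The equations on $K$ become

$$\max\{e_\sigma,\ e_{-\sigma}-d_\sigma\}=0,\qquad\sigma\in\{+,-\}.$$

They hold if and only if $\max(e_+,e_-)=0$, and $d_\sigma=0$ whenever $e_\sigma<0$. In view of (A1), formula (A3) and the normalization $v_{i^*}=0$ put $\Sigma$ in one-to-one correspondence with

$$\{(g,t_1,t_2,s)\mid t_1,t_2\ge-1-g,\ \ 7g=t_2+\Psi(t_1),\ \ (t_1,s)\in Y(\mathbb R)\}. \tag{A4}$$

The solution is a norm-continuous function of these parameters. The parameters are linear functions of $g$ and of finitely many components of $v$. So the correspondence is a homeomorphism in both topologies.

*Step 4. Parts* (a) *and* (b). The choice $t_1=t_2=s=0$ gives a solution with $g^*=\bar c/7$ and $\sup_i|v_i|<\infty$. Sum (1) along the trajectories of the transformed model. The expected $n$-step reward of any policy is at most $ng^*+2\sup_i|v_i|$, and that of a maximizing stationary policy is at least $ng^*-2\sup_i|v_i|$. So this policy is optimal in the strong sense. By Theorem 1, $\gamma$ is the least $g$ in (A4). Hence $\gamma=(\bar c-1)/8<g^*$, which proves (a).

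For $g=g^*$ we have $t_2=\bar c-\Psi(t_1)$, and the inequalities in (A4) reduce to $t_1\in D=[-1-g^*,\,1+g^*+\bar c]$. So $\Sigma_{g^*}$ is homeomorphic to $Y(D)$. As $[0,1]$ lies in the interior of $D$, this set is homeomorphic to $Y([-1,2])$, which proves (b).

*Step 5. Part* (c). Let $t^0\in(0,1)$ be a point of the Cantor set that is not an endpoint of a removed interval. Every one-sided neighborhood of $t^0$ meets both $O_+$ and $O_-$.

Consider a path in (A4), with parameter $u$, that starts at a point with $t_1=t^0$. Suppose $t_1(u_1)\ne t^0$ for some $u_1$, and let $u_0$ be the last $u<u_1$ with $t_1(u)=t^0$. On every interval $[u_0,u_0+\eta]$, the values of $t_1$ cover a one-sided neighborhood of $t^0$. So $s$ takes both values $1$ and $-1$ on every such interval, which contradicts its continuity at $u_0$.

Thus $t_1$ is constant along the path. There is a continuum of such points $t^0$. Each occurs in $\Sigma_{g^*}$, and solutions with different $t^0$ lie in different path components of $\Sigma$. This proves (c). ∎

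## References

[1] Akian, M. and Gaubert, S. (2003). Spectral Theorem for Convex Monotone Homogeneous Maps, and Ergodic Control. *Nonlinear Anal.* **52** 637–679.

[2] Akian, M., Gaubert, S. and Walsh, C. (2009). The Max-Plus Martin Boundary. *Doc. Math.* **14** 195–240.

[3] Aronszajn, N. (1942). Le Correspondant Topologique de l'Unicité dans la Théorie des Équations Différentielles. *Ann. of Math.* **43** 730–738.

[4] Barles, G. and Meireles, J. (2016). On Unbounded Solutions of Ergodic Problems in $\mathbb R^m$ for Viscous Hamilton–Jacobi Equations. *Comm. Partial Differential Equations* **41** 1985–2003.

[5] Bather, J. (1973). Optimal Decision Procedures for Finite Markov Chains, Part II. *Adv. in Appl. Probab.* **5** 521–540.

[6] Bertsekas, D. P. (2018). Proper Policies in Infinite-State Stochastic Shortest Path Problems. *IEEE Trans. Automat. Control* **63** 3787–3792.

[7] Bhulai, S. and Spieksma, F. M. (2003). On the Uniqueness of Solutions to the Poisson Equations for Average Cost Markov Chains with Unbounded Cost Functions. *Math. Methods Oper. Res.* **58** 221–236.

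[8] Browder, F. E. and Gupta, C. P. (1969). Topological Degree and Nonlinear Mappings of Analytic Type in Banach Spaces. *J. Math. Anal. Appl.* **26** 390–402.

[9] Bruck, R. E. (1973). Properties of Fixed-Point Sets of Nonexpansive Mappings in Banach Spaces. *Trans. Amer. Math. Soc.* **179** 251–262.

[10] Cavazos-Cadena, R. and Hernández-Lerma, O. (1992). Equivalence of Lyapunov Stability Criteria in a Class of Markov Decision Processes. *Appl. Math. Optim.* **26** 113–137.

[11] Federgruen, A., Hordijk, A. and Tijms, H. C. (1979). Denumerable State Semi-Markov Decision Processes with Unbounded Costs, Average Cost Criterion. *Stochastic Process. Appl.* **9** 223–235.

[12] Federgruen, A., Schweitzer, P. J. and Tijms, H. C. (1983). Denumerable Undiscounted Semi-Markov Decision Processes with Unbounded Rewards. *Math. Oper. Res.* **8** 298–313.

[13] Fisher, L. and Ross, S. M. (1968). An Example in Denumerable Decision Processes. *Ann. Math. Statist.* **39** 674–675.

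[14] Gaubert, S. and Gunawardena, J. (2004). The Perron–Frobenius Theorem for Homogeneous, Monotone Functions. *Trans. Amer. Math. Soc.* **356** 4931–4950.

[15] Hordijk, A. (1974). *Dynamic Programming and Markov Potential Theory.* Mathematical Centre Tract No. 51, Amsterdam.

[16] Ichihara, N. (2011). Recurrence and Transience of Optimal Feedback Processes Associated with Bellman Equations of Ergodic Type. *SIAM J. Control Optim.* **49** 1938–1960.

[17] Ornstein, D. (1969). On the Existence of Stationary Optimal Strategies. *Proc. Amer. Math. Soc.* **20** 563–569.

[18] Schweitzer, P. J. (1971). Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming. *J. Math. Anal. Appl.* **34** 495–501.

[19] Schweitzer, P. J. and Federgruen, A. (1978). The Functional Equations of Undiscounted Markov Renewal Programming. *Math. Oper. Res.* **3** 308–322.

[20] Wan, Y., Yu, H. and Sutton, R. S. (2024). On Convergence of Average-Reward Q-Learning in Weakly Communicating Markov Decision Processes. arXiv:2408.16262.
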